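# Soft Assignments and Deep Holes: The Covering Radius Problem Is in AM at Factor √2

Claude

*Autonomous unpublished manuscript*

**Abstract.** The covering radius of a lattice is its worst-case quantization error. The standard interactive proof that it is small asks for a lattice point near a random target. That proof works for approximation factors above $\sqrt3$ and provably fails below. We replace the nearest point by the stochastic assignment that arises in the dual of Wasserstein-robust $K$-means. This gives an Arthur–Merlin protocol for the factor $\sqrt2$ in the Euclidean norm, so the problem is not $\Pi_2$-hard at that factor unless the polynomial hierarchy collapses. The same duality gives a $(1+\varepsilon)$-approximation in rank $n$ in time $2^{O(n)}\min\{n,\varepsilon^{-1/2}\}^n$, which halves the previous exponent of $1/\varepsilon$. At the exact end of this range, we prove that the time $n^{(1+o(1))n}$ is optimal under the Strong Exponential Time Hypothesis.

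**Index Terms.** Lattices, covering radius, distributionally robust optimization, quantization, Arthur–Merlin protocols.

## I. Introduction

The covering radius $\mu$ of a lattice is the largest distance from a point of space to the lattice. A bound on $\mu$ says that *for every* target *there is* a nearby lattice point. This alternation sets it apart from the shortest and closest vector problems. Haviv and Regev [5] proved $\Pi_2$-hardness of approximation in $\ell_p$ norms with large $p$, and Vallentin [7] recently proved that the exact Euclidean problem is $\Pi_2$-complete. Bennett and Ly [6] ask for which factors the approximate problem is $\Pi_2$-hard.

The known limits on such hardness come from one protocol. Guruswami, Micciancio and Regev [2] showed that a uniform target is at distance at least $\mu/2$ with probability at least $1/2$. Asking a prover for a nearby lattice point therefore puts the factor $2$ in AM. Haviv, Lyubashevsky and Regev [3] showed that this protocol cannot work below $\sqrt3$, and that it works above $\sqrt3$ if the mean squared error is always at least $\mu^2/3$. Magazinov [4] proved that inequality. His bound is the best one recorded in [6], and we know of no later improvement.

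The same triangle inequality underlies the approximation algorithm of [2], which examines about $\varepsilon^{-n}$ targets. An exact algorithm with running time $n^{O(n)}$ follows by listing the vertices of the Voronoi cell; see [8]. Tight lower bounds under the Strong Exponential Time Hypothesis (SETH) are known for the closest vector problem in some $\ell_p$ norms [9], but they exclude the Euclidean norm.

Our tool comes from Malik, Kargin and Hassibi [1]. For a finite set of centroids $v$ and $\gamma>1$, their Lemma III.3 states that
$$
\sup_y\Big\{\min_v\|y-v\|^2-\gamma\|y-x\|^2\Big\}
=\min_\pi\Big\{\mathbb E_\pi\|v-x\|^2+\frac{\|\mathbb E_\pi v-x\|^2}{\gamma-1}\Big\},\tag{1}
$$
where $\pi$ ranges over distributions on the centroids. We read (1) as the removal of a quantifier: one soft assignment of $x$ bounds the error at every $y$. The boundary value $\gamma=1$ is set aside in [1], because data points usually lie outside the convex hull of the centroids. A lattice has all of space as its convex hull, and $\gamma=1$ is the value we use.

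At $\gamma=1$ the right side is the dual quantization error of Pagès and Wilbertz [10], which rests on Rajan's description of Delaunay cells [11]. Its subadditivity is the variance argument that Cassels [12] used for the Shapley–Folkman theorem. Our contribution is the application to the covering radius.

### A. Contributions and Organization

Our main result is that the Euclidean covering radius problem is in AM at factor $\sqrt2$ (Theorem IV.1). Unless the hierarchy collapses, this answers the $\Pi_2$ question of [6] for all factors in $[\sqrt2,\sqrt3]$. We also reduce the number of targets in a $(1+\varepsilon)$-approximation to about $\varepsilon^{-n/2}$ (Theorem IV.2), and we determine the exponent of exact computation under SETH (Theorem IV.4).

Section II states the problems. Section III develops the duality, and Section IV gives the protocol, the algorithm and the lower bound. Section V tests the bounds on an example. Proofs are in the appendices.

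*Notation.* The lattice is $L=\mathbb Z^n$, with inner product $\langle x,y\rangle=x^\top Qy$ and norm $\|\cdot\|$, where $Q$ is rational and positive definite. The standard Euclidean norm is $|\cdot|$. We write $A[u]=u^\top Au$, and $\mathbf 1$ is the all-ones vector. Running times omit factors polynomial in the input length.

## II. Problem Setup

### A. The Covering Radius as a Worst-Case Error

Let
$$D(x)=\min_{v\in L}\|x-v\|^2,\qquad \mu^2=\max_xD(x),$$
and let $N(x)$ be the set of lattice points nearest to $x$. A maximizer of $D$ is a *deep hole*.

**Definition II.1.** In $c$-GapCRP the input is $Q$ and a rational $\rho>0$. The YES instances have $\mu^2\le\rho$, and the NO instances have $\mu^2>c^2\rho$. The exact problem CRP is the case $c=1$.

Giving a rational basis instead of $Q$ is equivalent and preserves the rank. Indeed, one can diagonalize $Q$ over $\mathbb Q$ and write each coefficient $a/b=ab/b^2$ as a sum of rational squares, using the binary expansion of $ab$.

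**Problem II.2.** Is $c$-GapCRP in AM for some constant $c<\sqrt3$?

**Problem II.3.** What is the infimum of the $\alpha$ for which CRP can be solved in time $n^{\alpha n}$?

SETH asserts that for each $\delta>0$ there is a $k$ such that $k$-SAT on $N$ variables has no $O(2^{(1-\delta)N})$-time algorithm. Only Theorem IV.4 assumes it.

### B. The Robust Error

**Definition II.4.** The *robust error* at $x$ is
$$w(x)=\max_y\big\{D(y)-\|y-x\|^2\big\}.\tag{2}$$
A maximizer is a *worst-case point* for $x$. An *unbiased assignment* of $x$ is a finitely supported distribution $\pi$ on $L$ with mean $x$. Its *cost* is $\mathbb E_\pi\|v-x\|^2$.

The maximum exists because $D$ is bounded and continuous.

## III. Duality and Bounds on the Worst-Case Error

We first record the lattice form of (1).

**Lemma III.1 (Duality).** The least cost of an unbiased assignment of $x$ is $w(x)$. It is attained by an assignment on affinely independent points, each within distance $2\mu$ of $x$. A point $y$ and an unbiased assignment $\pi$ are both optimal if and only if $\pi$ is supported on $N(y)$. *Proof: Appendix A.*

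**Lemma III.2 (Subadditivity).** The function $w$ is $L$-periodic and satisfies $D\le w\le\mu^2$, so $\max w=\mu^2$. Moreover,
$$w(x+x')\le w(x)+w(x'),\qquad w(x)\le D(x)+\tfrac12w(2x).$$
*Proof: Appendix B.*

Thus $w$ has the same maximum as the squared distance, yet obeys the triangle inequality without a square root. Splitting a deep hole into two random summands now loses a factor $2$ in $\mu^2$, where the argument of [2] loses a factor $4$.

For an integer $q\ge2$, let $G_q=\{0,\frac1q,\dots,\frac{q-1}q\}^n$, viewed as a group modulo $L$.

**Theorem III.3 (Worst Case versus Average Case).**

1. If $X$ is uniform on $\mathbb R^n/L$, then $\mu^2\le\mathbb E D(X)+\mathbb E w(X)\le3\,\mathbb E D(X)$.
2. Some $x\in G_q$ has $w(x)\ge(1-q^{-2})\mu^2$.
3. At least half of the $x\in G_q$ have $w(x)\ge\frac12(1-q^{-2})\mu^2$.

*Proof: Appendix B.*

Part 1 refines Magazinov's inequality. Parts 2 and 3 give the algorithm and the protocol.

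## IV. Protocol and Algorithm for the Covering Radius

### A. Description

An unbiased assignment certifies an upper bound on $w(x)$, and it can be checked without solving any lattice problem. The protocol asks Merlin for such a certificate at a random point. The algorithm uses the other side of the duality and moves each grid point to its worst-case point.

### B. Pseudo-Code

> **Protocol 1.** Input: $Q,\rho,q$.
> 1. Arthur sends a uniform $x\in G_q$.
> 2. Merlin sends $v_0,\dots,v_n\in L$ and rationals $\pi_0,\dots,\pi_n\ge0$.
> 3. Arthur accepts if $\sum\pi_i=1$, $\sum\pi_iv_i=x$ and $\sum\pi_i\|v_i-x\|^2\le\rho$.

> **Algorithm 2.** Input: $Q,q$.
> 1. For each $x\in G_q$, compute a worst-case point $y_x$.
> 2. Return a point $y_x$ with the largest value of $D(y_x)$.

### C. Soundness and Approximation Guarantees

**Theorem IV.1.** $\sqrt2$-GapCRP is in AM. For a suitable $q$ of polynomial bit length, Protocol 1 has perfect completeness and soundness error at most $1/2$. *Proof: Appendix C.*

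This solves Problem II.2. If $\sqrt2$-GapCRP were $\Pi_2$-hard, or even coNP-hard, under many-one reductions, then coNP would lie in AM. By [15], the polynomial hierarchy would collapse.

**Theorem IV.2.** Algorithm 2 runs in deterministic time $(4q)^n$. Its output satisfies $D(y)\ge(1-q^{-2})\mu^2$, and for $q=n+1$ it is a deep hole. Hence, for $0<\varepsilon\le1$, the covering radius can be approximated within a factor $1+\varepsilon$ in time $2^{O(n)}\min\{n,\varepsilon^{-1/2}\}^n$. *Proof: Appendix D.*

### D. Optimality of the Exponent

A reduction must bound the distance to the lattice from every target. Unbiased assignments do this exactly for a family of perturbations of the cubic lattice.

**Lemma IV.3.** Let $A$ be a symmetric $n\times n$ matrix with $A\mathbf 1=0$ and $A[u]\ge0$ for all $u\in\{0,1\}^n$. Put $a=1+\sum_{i,j}|A_{ij}|$ and
$$P(A)=\{\eta\in\mathbb R^n:\ \eta^\top\mathbf 1=0,\ \ \eta^\top u\le A[u]\text{ for all }u\in\{0,1\}^n\}.$$
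If $0<\tau\le1/(8a(n\cdot n!)^2)$, then $Q=I+\tau A$ is positive definite and
$$\mu^2=\frac n4+\frac{\tau^2}4\max_{\eta\in P(A)}Q^{-1}[\eta].$$
On $P(A)$, the values $Q^{-1}[\eta]$ and $|\eta|^2$ differ by at most $2\tau a^3n$. *Proof: Appendix E.*

We choose $P(A)$ to be a product of permutohedra from which some vertices have been cut. Each coordinate of a vertex stores almost $\log_2n$ bits of a truth assignment.

**Theorem IV.4.** Under SETH, there is no $\varepsilon>0$ for which CRP can be solved in time $n^{(1-\varepsilon)n}$. *Proof: Appendix F.*

With Theorem IV.2, this shows that the answer to Problem II.3 is $1$ under SETH.

## V. A Worked Example

Take $Q=I$, so that $\mu^2=n/4$. On $[0,1]^n$ we have $w(x)=\sum x_i(1-x_i)$. Hence $\mathbb ED(X)=n/12$ and $\mathbb Ew(X)=n/6$.

Both inequalities in part 1 of Theorem III.3 are therefore equalities, and part 2 is sharp for every odd $q$. For large $n$, both errors concentrate around their means. The ratio $\mu^2/\mathbb ED(X)=3$ is the obstruction to the earlier protocol. The ratio $\mu^2/\mathbb Ew(X)=3/2$ shows that Protocol 1 cannot work below $\sqrt{3/2}$.

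## VI. Conclusion

The soft assignments of robust $K$-means serve as short certificates for the worst-case error of a lattice. They lower the Arthur–Merlin factor from $\sqrt3$ to $\sqrt2$, halve the accuracy exponent of approximation, and lead to a tight exponent for exact computation. We have not determined the least factor at which the problem is in AM. Nor have we shown that $\varepsilon^{-n/2}$ is optimal at intermediate accuracies.

## Appendix A: Proof of Lemma III.1

For every $y$ and every unbiased assignment $\pi$ of $x$,
$$D(y)\le\mathbb E_\pi\|v-y\|^2=\mathbb E_\pi\|v-x\|^2+\|x-y\|^2.\tag{3}$$
So every cost is at least $w(x)$. Equality holds in (3) exactly when $\pi$ is supported on $N(y)$.

Let $y$ be a worst-case point. Near $y$, the objective in (2) is the minimum over $v\in N(y)$ of the affine functions
$$y'\mapsto\|y'-v\|^2-\|y'-x\|^2=2\langle y',x-v\rangle+\|v\|^2-\|x\|^2.\tag{4}$$
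If $x\notin\operatorname{conv}N(y)$, some $h$ satisfies $\langle h,x-v\rangle>0$ for all $v\in N(y)$. A small step along $h$ then increases the objective, which is impossible.

By Carathéodory's theorem, $x$ is therefore the mean of a distribution on affinely independent points of $N(y)$. By (3) its cost is $w(x)$. Its points and $x$ all lie within $\mu$ of $y$, so they lie within $2\mu$ of each other. The optimality criterion is the equality case of (3). ∎

## Appendix B: Proofs of Lemma III.2 and Theorem III.3

Periodicity and the bounds $D\le w\le\mu^2$ follow from (2). Let $V$ and $V'$ be independent samples from optimal assignments of $x$ and $x'$. Then $V+V'$ is an unbiased assignment of $x+x'$ with cost $w(x)+w(x')$.

Next let $v\in N(x)$. With probability $1/2$ output $v$, and otherwise sample an optimal assignment of $2x-v$. The mean is $x$, and the cost is $\frac12D(x)+\frac12\big(w(2x)+D(x)\big)$. This proves the lemma.

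Let $t$ be a deep hole. Taking $y$ in (2) to be the point of $t+L$ nearest to $x$ gives
$$w(x)\ge\mu^2-D(x-t).\tag{5}$$
Averaging (5) gives the first inequality of part 1. Since $2X$ is uniform, the lemma gives $\mathbb Ew\le\mathbb ED+\frac12\mathbb Ew$, which yields the second.

The lattice $q^{-1}L$ has covering radius $\mu/q$, so it contains a point $t'$ with $\|t'-t\|\le\mu/q$. By (5), $w(t')\ge(1-q^{-2})\mu^2$. This is part 2.

For each $x\in G_q$ we have $w(x)+w(t'-x)\ge w(t')$. Hence the set $\{x:w(x)\ge w(t')/2\}$ and its image under the bijection $x\mapsto t'-x$ together cover $G_q$. This is part 3. ∎

## Appendix C: Proof of Theorem IV.1

*Step 1: Bit lengths.* Scale $Q$ and $\rho$ so that $Q$ is integral, and let $T=\operatorname{tr}Q$. Rounding the coordinates independently and without bias costs at most $T/4$, so $\mu^2\le T/4$. The eigenvalues of $Q$ are at most $T$, and their product is at least $1$. Therefore
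$$\|z\|\le2\mu\quad\Longrightarrow\quad|z|^2\le T^n.\tag{6}$$

For a deep hole $t$, the set $N(t)$ affinely spans $\mathbb R^n$. Otherwise take $h\ne0$ orthogonal to its affine hull, with sign chosen so that $\langle h,t-v\rangle\ge0$ on $N(t)$. A small step along $h$ would increase $D$.

Translate $t$ so that $0\in N(t)$. Then $t$ solves $n$ independent equations $2\langle t,v\rangle=\|v\|^2$ with $v\in L$ and $\|v\|\le2\mu$. By (6) and Cramer's rule, $\mu^2=\|t\|^2$ is a rational of polynomial bit length.

So there is a polynomial $p$ in the input length such that $\mu^2\le2^p$, and such that every NO instance has $\mu^2-2\rho\ge2^{-p}$. Take $q=2^{p+1}$. Every NO instance then satisfies $(1-q^{-2})\mu^2>2\rho$.

*Step 2: Completeness.* If $\mu^2\le\rho$, then $w(x)\le\rho$ for every $x$. Merlin sends the assignment of Lemma III.1, padded with zero weights. Its points have polynomial bit length by (6). So do its weights, which are the barycentric coordinates of $x$.

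*Step 3: Soundness.* On a NO instance, part 3 of Theorem III.3 gives $w(x)>\rho$ for at least half of the $x\in G_q$. By Lemma III.1, no reply to such an $x$ is accepted. ∎

## Appendix D: Proof of Theorem IV.2

Fix $x\in G_q$. Since $w\ge0$, every worst-case point satisfies $\|y-x\|\le\mu$. By (4) and (6), such a point is found by the linear program that maximizes $s$ subject to
$$s\ge0,\qquad \max_i|y_i-x_i|\le T^n,\qquad s\le\|y-v\|^2-\|y-x\|^2\quad(v\in L).$$
Only those $v$ nearest to some point of the box matter, and they have polynomial bit length. A most violated constraint of the last kind is given by a lattice point nearest to $y$.

We use two published results.

- Linear optimization over a rational polytope reduces in polynomial time to separation, given a polynomial bound on the bit length of its defining inequalities [13].
- A nearest lattice point can be found in deterministic time $4^n$, up to polynomial factors [8].

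Together they give the running time. The approximation bound follows from $D(y_x)\ge w(x)$ and part 2 of Theorem III.3.

Now let $q=n+1$ and let $t$ be a deep hole. By Appendix C, $N(t)$ contains $n+1$ affinely independent points. After a lattice translation, their centroid $x$ lies in $G_q$. By Lemma III.1, the uniform distribution on these points is optimal, and they all lie in $N(y_x)$. They have only one equidistant point, so $y_x=t$.

For the last claim, take $q=\min\{n+1,\lceil\sqrt{1+1/\varepsilon}\,\rceil\}$. ∎

## Appendix E: Proof of Lemma IV.3

We have $Q\succeq I/2$ and $Q\mathbf 1=\mathbf 1$, and $Q^{-1}-I$ has operator norm at most $2\tau a$. The set $P(A)$ contains $0$. Its points satisfy $\eta_i\le A_{ii}$ and $\sum\eta_i=0$, so $|\eta_i|\le a$. This proves the final claim of the lemma.

*Step 1: Lower bound.* For $\eta\in P(A)$, put $y=\frac12\mathbf 1+\frac\tau2Q^{-1}\eta$. Then $Q[y]=\frac n4+\frac{\tau^2}4Q^{-1}[\eta]$. For $u\in\mathbb Z^n$,
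$$Q[y-u]-Q[y]=s+\tau\big(A[u]-\eta^\top u\big),\qquad s=\sum_iu_i(u_i-1).$$
This is nonnegative for $u\in\{0,1\}^n$. For any other $u$ we have $s\ge2$ and $|u|^2\le2s+n$. The expression is then at least
$$s-2\tau a|u|^2\ge s\big(1-\tau a(4+n)\big)\ge0.$$
Thus $D(y)=Q[y]$.

*Step 2: Upper bound.* It suffices to bound $w$ at points $x=\frac12\mathbf 1+\xi\in[0,1]^n$. An unbiased assignment of $x$ supported on $\{0,1\}^n$ has cost
$$\mathbb E\,Q[u]-Q[x]=\frac n4+\tau\,\mathbb E\,A[u]-Q[\xi].\tag{7}$$
If $Q[\xi]\ge\tau a$, independent rounding gives $w(x)\le n/4$. So assume $|\xi|^2\le2\tau a$.

Let $\eta$ maximize $\eta^\top\xi$ over $P(A)$. Linear programming duality gives $\lambda_u\ge0$ and $c\in\mathbb R$ with
$$\xi=\sum_u\lambda_uu+c\mathbf 1,\qquad\sum_u\lambda_uA[u]=\eta^\top\xi.$$
Choose a basic solution, so that the vectors with nonzero coefficients are linearly independent. Cramer's rule gives $\sum\lambda_u+|c|\le n\cdot n!\,|\xi|\le\frac12$.

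Put mass $\lambda_u$ on each $u$, further mass $\frac12+c$ on $\mathbf 1$, and the remaining mass on $0$. This is an unbiased assignment of $x$ with $\mathbb EA[u]=\eta^\top\xi$. By (7),
$$w(x)\le\frac n4+\tau\eta^\top\xi-Q[\xi]\le\frac n4+\frac{\tau^2}4Q^{-1}[\eta].\qquad∎$$

## Appendix F: Proof of Theorem IV.4

Fix $k$ and $\delta>0$. The sparsification lemma [14] writes a $k$-CNF on $N$ variables, in time $2^{\delta N}$, as a disjunction of at most $2^{\delta N}$ $k$-CNFs with $O(N)$ clauses each. Branching on the $\lfloor\delta N\rfloor$ most frequent variables leaves at most $2^{2\delta N}$ formulas in which every variable occurs $O(1)$ times.

Let $\varphi$ be such a formula, and fix an integer $r\ge2$. Implied constants may depend on $k,\delta,r$. We reduce $\varphi$ in polynomial time to an instance of CRP whose rank satisfies
$$n\log_2n\le\Big(\frac{r+1}{r-1}+o(1)\Big)N.\tag{8}$$

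*Step 1: Rows.* Put
$$b=\lfloor(1-1/r)\log_2N\rfloor,\qquad M=r2^b,\qquad \ell=\lceil N^{1-1/(2r)}\rceil.$$
Split the variables, with padding, into $\lceil N/(rb)\rceil$ groups, each made of $r$ words of $b$ bits. Give each group $G$ the *items* $(G,0),\dots,(G,r)$. Item $(G,0)$ will hold the sum of the words, a checksum in the manner of Berger codes [16].

Two items conflict if they are in the same group or if their groups meet a common clause. Each item has $O(\log N)$ conflicts. Color the items greedily with $O(\log N)$ colors so that conflicting items receive different colors.

Split each color class into as few *rows* of at most $\ell$ items as possible, and add $M$ *markers* to each row. There are $O(N^{1/(2r)})$ rows and $O(\ell)$ markers. Add one further row $R_0$ of two elements. The total number of elements is
$$m=(1+1/r)N/b+O(\ell).$$
We identify subsets of the elements with vectors $v\in\{0,1\}^m$.

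*Step 2: Orderings and refutations.* An *ordering* is a linear order on every row, with a fixed order on $R_0$. It gives each item $i$ a value $\sigma(i)\in\{0,\dots,M\}$, the number of markers before $i$ in its row. Every choice of values arises in this way. Call $v$ *tight* for the ordering if it meets every row in a prefix, possibly empty.

For any $v$, let $\kappa(i)$ be the number of markers of $v$ in the row of $i$. Suppose $v$ contains no item from any other row of the color of $i$. We then say that $v$ *asserts* $\sigma(i)\le\kappa(i)$ if $v_i=1$, and asserts $\sigma(i)\ge\kappa(i)$ if $v_i=0$. The assertions of a tight $v$ are true.

Let $\mathcal B$ be the set of $v$ that equal $(1,0)$ on $R_0$ and satisfy one of the following conditions.

- **(I)** For some group $G$, the set $v$ asserts upper bounds for $(G,1),\dots,(G,r)$ and a lower bound for $(G,0)$, with $\kappa(G,0)>\sum_{j\ge1}\kappa(G,j)$.
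- **(II)** For some clause and every group $G$ meeting it, $v$ asserts lower bounds for $(G,1),\dots,(G,r)$ and an upper bound for $(G,0)$, with $\kappa(G,0)\le\sum_{j\ge1}\kappa(G,j)$. In addition, the words $\kappa(G,j)\bmod2^b$, $j\ge1$, falsify the clause.

**Claim.** The formula $\varphi$ is satisfiable if and only if some ordering has no tight $v\in\mathcal B$.

Given a satisfying assignment, let the values $\sigma(G,j)$, $j\ge1$, be its words, and let $\sigma(G,0)$ be their sum. True assertions cannot satisfy (I). In (II) they give
$$\sum_{j\ge1}\sigma(G,j)=\sigma(G,0)\le\kappa(G,0)\le\sum_{j\ge1}\kappa(G,j),\qquad\kappa(G,j)\le\sigma(G,j)\quad(j\ge1).$$
This forces $\kappa(G,j)=\sigma(G,j)$, so the clause is not falsified.

Conversely, suppose $\varphi$ is unsatisfiable, and fix an ordering. Given items of distinct colors, take in the row of each the prefix ending just before or just after it. Take $(1,0)$ on $R_0$ and nothing elsewhere. This tight set has $\kappa=\sigma$ on those items and asserts whichever directions we choose.

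If some group has $\sigma(G,0)>\sum_{j\ge1}\sigma(G,j)$, this construction gives (I). Otherwise it gives (II), for a clause falsified by the words $\sigma(G,j)\bmod2^b$. The claim follows.

*Step 3: A short linear description of $\mathcal B$.* We construct a system
$$Ev+Fz=h,\qquad z\in\{0,1\}^s,\qquad s=\ell(\log N)^{O(1)},\tag{9}$$
with nonnegative integer coefficients. It will have a solution $z$ for every $v$, and a solution with $z_1=1$ exactly when $v\in\mathcal B$.

First record the following counts:

- for each row, the number of items and the number of markers in $v$;
- for each color and position $p\le\ell$, the number of rows of that color whose $p$-th item is in $v$;
- the two coordinates of $v$ on $R_0$.

There are $O(\ell\log N)$ counts. Each gets an equation $\text{count}+\sum_{j<J}2^jz'_j=2^J-1$ in fresh variables, where $J=\lceil\log_2(m+1)\rceil$. These variables are the complemented binary digits of the count. The row counts give $\kappa(i)$ and show whether $v$ makes an assertion about $i$. If it does, $v_i$ equals the count for the color and position of $i$.

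Next make one record for each group and each clause. It lists the colors, rows and positions of the items involved, and for a clause the locations and signs of its literals. There are $O(N)$ records of $O(\log N)$ bits each. Arrange them, with repetition, in $O(\sqrt N)$ pages of $2^{\lceil\frac12\log_2N\rceil}$ records.

Fresh variables $y_p$ with $\sum y_p=1$ select a page. If $T_{pj}$ is bit $j$ of page $p$, the equation $\sum_pT_{pj}y_p+z''_j=1$ loads its complement. A further $O(\log N)$ free bits select a record on that page.

A Boolean circuit now checks the condition on $R_0$, together with (I) or (II) for the selected record. It needs $O(1)$ lookups in the page and the counts, $O(1)$ scans of the row counts, and arithmetic on $O(\log N)$-bit numbers. So $\ell(\log N)^{O(1)}$ NAND gates suffice. A gate with inputs $\alpha,\beta$ and output $o$ is enforced by $\alpha+\beta+2o+o'=3$, with a fresh bit $o'$. Let $z_1$ be the output of the circuit. This gives (9).

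*Step 4: The polytope.* Let $g_R$ be the size of row $R$, and let $v(R)$ be the number of elements of $v$ in it. Put
$$f_0(v)=\sum_Rv(R)\big(g_R-v(R)\big),\qquad f(v)=f_0(v)-\mathbb 1_{\mathcal B}(v).$$
The condition on $R_0$ gives $f\ge0$ and $f(0)=f(\mathbf 1)=0$. Define
$$\Pi=\{\eta\in\mathbb R^m:|\eta^\top v|\le f_0(v)\text{ for all }v\},\qquad P=\{\eta\in\mathbb R^m:|\eta^\top v|\le f(v)\text{ for all }v\}.$$

Rado's theorem [17] says that the convex hull of the permutations of a vector consists of the vectors it majorizes. Hence the vertices of $\Pi$ are the vectors whose restriction to each row is a permutation of $(g_R-1,g_R-3,\dots,1-g_R)$. They are integral, and they all have the same squared length $S=\sum_R(g_R^3-g_R)/3$.

Both polytopes are centrally symmetric, so it suffices to consider vertices $p$ equal to $(1,-1)$ on $R_0$. Sorting each row in decreasing order identifies these vertices with orderings. We have $p^\top v=f_0(v)$ exactly when $v$ is tight. For $v\in\mathcal B$, the row $R_0$ gives $-p^\top v<f_0(v)$. By integrality, $p\in P$ exactly when no member of $\mathcal B$ is tight.

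If $\varphi$ is satisfiable, the claim therefore gives $\max_P|\eta|^2=S$.

Otherwise every vertex $p$ of $\Pi$ violates a constraint of $P$ by $1$, so $|p-\eta|^2\ge1/m$ for all $\eta\in P$. Since $P\subseteq\Pi$, each such $\eta$ is the mean of a random vertex $p$. Then
$$|\eta|^2=S-\mathbb E|p-\eta|^2\le S-1/m.$$

*Step 5: The quadratic form.* On Boolean inputs, write
$$|Ev+Fz-h|^2-z_1=p_2(v,z)+p_1(v,z),$$
where $p_1$ is affine and $p_2$ is a combination of products of two distinct variables. The coefficients of $p_2$ are nonnegative, because those of $E$ and $F$ are. By Step 3, the minimum of the left side over $z$ is $-\mathbb 1_{\mathcal B}(v)$.

With one more Boolean variable $t$, set
$$H(v,z,t)=f_0(v)+p_2(v,z)+t\,p_1(v,z).$$
Then $\min_{z,t}H=f(v)\ge0$. Also $H(0,e_j,0)=0$ for every unit vector $e_j$, and $H(0,z,1)=0$ for some $z$.

The polynomial $H$ has degree two and no constant term. Replacing each linear monomial by its square makes it a quadratic form without changing its Boolean values. In $n=m+s+2$ variables, define
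$$A[(u_0,u)]=H(u-u_0\mathbf 1).$$
Then $A\mathbf 1=0$, and $A$ is nonnegative on the Boolean cube. The polytope $P(A)$ consists of the points $(\eta_0,\eta)$ with $\eta_0=-\eta^\top\mathbf 1$ and $|\eta^\top u|\le H(u)$ for all Boolean $u$.

The listed zeros of $H$ force the $z$-coordinates of $\eta$ to vanish, and then its $t$-coordinate. The remaining constraints are those of $P$, and $f(\mathbf 1)=0$ forces $\eta_0=0$. Thus $P(A)$ is $P$ padded with zeros.

*Step 6: Conclusion.* Choose a rational $\tau$ of polynomial bit length that satisfies the hypothesis of Lemma IV.3 and $2\tau a^3n\le1/(4m)$. Output
$$Q=I+\tau A,\qquad\rho=\frac n4+\frac{\tau^2}4\Big(S-\frac1{2m}\Big).$$
By Lemma IV.3 and Step 4, $\mu^2>\rho$ exactly when $\varphi$ is satisfiable. Since $s=o(N/\log N)$, the rank is $n=(1+1/r+o(1))N/b$, which gives (8).

Suppose CRP could be solved in time $n^{(1-\varepsilon)n}$, with $0<\varepsilon<1$. Choose $r$ so that $(1-\varepsilon)\frac{r+1}{r-1}<1-\frac\varepsilon2$, and take $\delta=\varepsilon/8$. For every $k$, we could then solve $k$-SAT in time $2^{(1-\varepsilon/4)N}\operatorname{poly}(N)$. This contradicts SETH. ∎
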